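\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rstat}{R_{\mathrm{stat}}}

\title{Difference-of-Gaussians Neural Fields with Time-Periodic Inputs\\ and a Cube-Root Law for the Range of Localized Stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolelli and Prandi describe flicker-induced afterimages in a linear neural field through a principal pole. We study how far this description extends to nonlinear fields. We consider difference-of-Gaussians kernels with excitatory mass at most one and inhibitory mass $k\ge1$, and nondecreasing $1$-Lipschitz firing rates. The \emph{range} is the largest exponential decay length of the response to changing a bounded time-periodic input on a half-space. If the kernel has $L^1$ norm less than one, the nonlinear range is less than $3/2$ times the linear one, and an example shows that the factor cannot be replaced by $1$. Under strong inhibition the two ranges separate. As $k\to\infty$ with the other parameters fixed, the linear range has order $\sqrt{\log k}$ at the best flicker frequency, and no firing rate does better with static inputs. The nonlinear range instead lies between $0.497\,k^{1/3}$ and $0.579\,k^{1/3}$ inhibitory widths. The lower bound is realized, for a piecewise linear sigmoid, by a weak sinusoidal flicker superposed on a sinusoidal grating that drifts toward the flickering region.
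\end{abstract}

\section{Introduction}

Neural fields describe the averaged activity of a sheet of cortex, and are a standard tool in the study of geometric hallucinations and illusions \cite{Amari,EC,Nicks}. In the approach of Tamekue, Prandi and Chitour \cite{TPC1,TPC2}, a visual stimulus enters as the input $I$ of the Amari equation
\begin{equation}\label{eq:NF}
\partial_t u=-u+\omega*f(u)+I,
\end{equation}
with interaction kernel $\omega$ and firing rate $f$. The percept is the state to which $u$ converges.

Bolelli and Prandi \cite{BP} extended this approach to time-periodic inputs. They prove convergence to a unique periodic state when $\|\omega\|_1<1$. For linear $f$ and a difference of Gaussians $\omega$, they also compute the response to a half-plane flickering at frequency $\lambda$. Outside the half-plane it consists of stripes, whose width and decay are set by a \emph{principal pole}: the complex solution of $\hat\omega=1\pm i\lambda$ closest to the real axis. They leave to future work the dependence of the nonlinear Billock--Tsou effect on the firing rate, the kernel and the frequency.

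In the experiments behind these models \cite{MacKay,BT}, the illusion appears in a region that is itself stimulated. In a linear field such a background has no effect on the response to the localized stimulus. In a nonlinear field it changes the local slope of $f$. Since the linear model already has the maximal slope everywhere, one may expect its poles to give the slowest possible decay. We determine to what extent this is true.

We take a difference of Gaussians with excitatory mass $\mu\le1$ and inhibitory mass $k\ge1$, and use the inhibitory width as unit of length. If two bounded inputs with a common period agree on $\{x_1>0\}$, the difference of their periodic states decays exponentially as $x_1\to+\infty$. Let $R$ be the supremum of its decay length over all such pairs and all nondecreasing $1$-Lipschitz firing rates. Let $\Rlin$ and $\Rstat$ be the same supremum restricted to $f(s)=s$ and to static inputs, respectively. In dimension one, $\Rlin$ is the decay length given by the principal pole at the most favourable frequency.

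For static inputs the expectation is correct: $\Rstat\le\Rlin$. For periodic inputs it already fails under the assumptions of \cite{BP}, but only by a bounded factor:
\[
R<\tfrac32\Rlin\qquad\text{if }\|\omega\|_1<1 .
\]
Our main result is that for strong inhibition the linear theory misses the order of magnitude. As $k\to\infty$, with $\mu$ and the widths fixed,
\begin{equation}\label{eq:main}
\Rlin\sim\frac2\pi\sqrt{2\log k},\qquad c_-k^{1/3}\le R\le(c_++o(1))\,k^{1/3},
\end{equation}
where
\begin{equation}\label{eq:constants}
c_-=\frac{\sqrt{3/e}}{(3\pi)^{1/3}}=0.497\ldots,\qquad c_+=\frac{\sqrt{3/e}}{6^{1/3}}=0.578\ldots
\end{equation}
The periodic state remains unique and globally attractive throughout. The lower bound comes from an explicit stimulus: the localized flicker of \cite{BP}, with small amplitude, added to a drifting sinusoidal grating. This bound is uniform in the excitatory width, so it also covers Mexican-hat kernels. For fixed $\mu<1$, the upper bound $R=O(k^{1/3})$ is uniform in that width too.

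The closest earlier work, besides \cite{BP,TPC1,TPC2}, is the following. Chandra and Magnasco \cite{CM} and Magnasco \cite{Mag} use a background input to set the attenuation of waves in discrete-time networks with unitary kernels. There the linear network is lossless, and the background shortens the range. Nicks et al.\ \cite{Nicks} study a $2{:}1$ resonance with multiplicative spatial forcing near a Turing instability, through amplitude equations. Our examples also use a $2{:}1$ resonance, in space and time, and need no nearby instability. Centorrino et al.\ \cite{Cen} prove that finite networks with symmetric weights contract in a weighted Euclidean norm, however strong the inhibition. We use norms of the same kind, together with the circle criterion \cite{Zames} and the exponential weights of Combes and Thomas \cite{CT}. These tools yield the exponent $1/2$, up to a logarithm. The exponent $1/3$ requires a further, non-quadratic, inequality. We know of no earlier result on the growth of $R$ with the inhibition.

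\subsection{Structure of the paper}

Section~\ref{sec:model} introduces the model, proves the weighted estimates and defines the range. Section~\ref{sec:upper} compares the range with the linear one and proves the upper bound in \eqref{eq:main}. Section~\ref{sec:examples} constructs the two examples, one with $\|\omega\|_1<1$ and one with strong inhibition. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection*{Notation}

We write $s_+=\max\{s,0\}$, $H=\one_{[0,\infty)}$, $\T=\R/2\pi\Z$, and $e_1$ for the first basis vector of $\R^d$. The normalized Gaussian is $G_\sigma(x)=(2\pi\sigma^2)^{-d/2}e^{-|x|^2/2\sigma^2}$. The Fourier transform, also at complex arguments, is
\[
\hat u(\zeta)=\int_{\R^d}u(x)e^{-ix\cdot\zeta}\,dx .
\]
Thus our frequencies are $2\pi$ times those of \cite{BP}. The scalar product of $L^2$ is $\langle\cdot,\cdot\rangle$.

\section{Neural field model and range of a localized input}\label{sec:model}

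We work in any dimension $d\ge1$, under the following assumptions.
\begin{enumerate}
\item The kernel is $\omega=\mu G_\sigma-kG_1$, with $0<\mu\le1\le k$ and $0<\sigma<1$.
\item The firing rate $f$ is nondecreasing and $1$-Lipschitz, with $f(0)=0$.
\item Inputs are bounded Borel functions on $\R^d\times\R$, periodic in time.
\end{enumerate}
Solutions are Borel functions, bounded on bounded time intervals, that satisfy the variation of constants formula. For bounded initial data they exist and are unique, by Picard iteration.

\begin{remark}
The kernels of \cite{BP} have $\mu=1$, $\sigma^2$ rational, $\sigma\sqrt k\le1$ and $\|\omega\|_1<1$. We impose none of these conditions. On the other hand, we require $f$ to be monotone, as in \cite{TPC1,TPC2}.
\end{remark}

For $\xi\in\R^d$ and $\eta\in\R$ we have
\begin{equation}\label{eq:w}
w_\eta(\xi):=\hat\omega(\xi+i\eta e_1)=E(\xi)-D(\xi)e^{-i\eta\xi_1},
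\end{equation}
where $E$ is the excitatory contribution and
\[
|E(\xi)|=\mu e^{\sigma^2(\eta^2-|\xi|^2)/2},\qquad D(\xi)=ke^{(\eta^2-|\xi|^2)/2}.
\]
In particular,
\begin{equation}\label{eq:Delta}
0<1-\hat\omega(\xi)\le\Delta:=1+k-\mu\qquad\text{for }\xi\in\R^d .
\end{equation}
The function $h(\eta)=\sup_\xi\Re w_\eta(\xi)$ is even, continuous and nonnegative, and $h(0)<1$. Taking $\xi=(\pi/\eta)e_1$ shows that $h(\eta)\to\infty$ as $\eta\to\infty$. We can therefore set
\[
\eta_*=\min\{\eta>0: h(\eta)=1\}.
\]
If $d=1$, this is the least positive imaginary part of a solution of $\hat\omega(\zeta)=1+i\lambda$, over all real $\lambda$.

\subsection{Weighted estimates}

A \emph{gain} is a Borel function $g:\R^d\times\R\to[0,1]$. It is \emph{static} if it does not depend on time. If $u$ and $u+v$ solve \eqref{eq:NF} with inputs $I$ and $J$, then
\begin{equation}\label{eq:diff}
\partial_tv=-v+\omega*(gv)+J-I ,
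\end{equation}
with the gain $g=(f(u+v)-f(u))/v$, where we set $g=1$ if $v=0$. Let $S_g(t,s)$ be the evolution operator of the homogeneous part of \eqref{eq:diff}. Its Picard series converges both on bounded functions and on exponentially weighted $L^2$ spaces.

\begin{definition}
Let $\mathcal G$ be the class of all gains, or the class of static gains, and let $\eta>0$. We call $\mathcal G$ \emph{$\eta$-stable} if there are $C>0$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:stable}
\|e^{\eta x_1}S_g(t,s)v_0\|_2\le Ce^{-\gamma(t-s)}\|e^{\eta x_1}v_0\|_2
\end{equation}
for all $g\in\mathcal G$, all $t\ge s$ and all $v_0$.
\end{definition}

\begin{lemma}\label{lem:local}
Let $\mathcal G$ be $\eta$-stable and let $0\le\eta'<\eta$. Set $\|v\|_{(\eta')}=\sup_xe^{\eta'(x_1)_+}|v(x)|$. Then
\[
\|S_g(t,s)v_0\|_{(\eta')}\le C'e^{-\gamma(t-s)}\|v_0\|_{(\eta')}\qquad\text{for } g\in\mathcal G,\ t\ge s.
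\]
\end{lemma}

\begin{proof}
Both $\omega$ and $\mathcal G$ are invariant under orthogonal maps. Hence \eqref{eq:stable} holds with the weight $e^{a\cdot x}$ whenever $|a|=\eta$. Let $Q_i=i+[0,1)^d$ for $i\in\Z^d$. Choosing $a$ with $a\cdot(i-j)=\eta|i-j|$ gives
\[
\|S_g(t,s)(\one_{Q_j}v_0)\|_{L^2(Q_i)}\le Ce^{-\gamma(t-s)-\eta|i-j|}\|v_0\|_{L^2(Q_j)} .
\]
We may sum over $j$, because $\sum_j\one_{Q_j}v_0$ converges in $L^2(e^{-|x|}dx)$. Since $(j_1)_+\ge(i_1)_+-|i-j|$, the function $v(t)=S_g(t,s)v_0$ satisfies
\[
\|v(t)\|_{L^2(Q_i)}\le Ce^{-\gamma(t-s)-\eta'(i_1)_+}\|v_0\|_{(\eta')} .
\]
The Cauchy--Schwarz inequality on each cube and the Gaussian decay of $\omega$ now give $\|\omega*(gv)(t)\|_{(\eta')}\le Ce^{-\gamma(t-s)}\|v_0\|_{(\eta')}$. It remains to insert this in
\[
v(t)=e^{-(t-s)}v_0+\int_s^te^{-(t-\tau)}\,\omega*(gv)(\tau)\,d\tau.\qedhere
\]
\end{proof}

Let $W$ be the convolution with $e^{\eta x_1}\omega$, whose symbol is $w_\eta$. The weighted function $z=e^{\eta x_1}S_g(t,s)v_0$ solves
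\begin{equation}\label{eq:z}
\partial_tz=-z+W(gz).
\end{equation}

\begin{lemma}\label{lem:lyap}
Let $P$ be a Fourier multiplier whose symbol is even and lies between two positive constants. Assume that there is $\theta<1$ such that, for every real $q\in L^2(\R^d)$,
\begin{equation}\label{eq:lyap}
\int(A^2-B^2)_+\,dx\le\theta\langle q,Pq\rangle,\qquad\text{where } A=\tfrac12(P+W)q,\quad B=\tfrac12(P-W)q .
\end{equation}
Then the class of all gains is $\eta$-stable.
\end{lemma}

\begin{proof}
Let $q$ solve $\partial_tq=-q+gz$ with $q(s)=0$. By \eqref{eq:z}, $z(t)=e^{-(t-s)}z(s)+Wq(t)$. Since $(Pq)(Wq)=A^2-B^2$ and $0\le g\le1$,
\[
\frac12\frac{d}{dt}\langle q,Pq\rangle\le-(1-\theta)\langle q,Pq\rangle+Ce^{-(t-s)}\|z(s)\|_2\|q\|_2 .
\]
By Gronwall's lemma $q$, and hence $z$, decays exponentially, with constants independent of $g$.
\end{proof}

\begin{proposition}\label{prop:stable}
The class of static gains is $\eta$-stable for $0<\eta<\eta_*$. The class of all gains is $\eta$-stable for
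\begin{equation}\label{eq:circle}
0<\eta<\frac{2\eta_*}{\pi}\arccos\frac{\Delta}{\Delta+2}.
\end{equation}
\end{proposition}

\begin{proof}
If $g$ is static, then $r=\sqrt g\,z$ solves $\partial_tr=-r+\sqrt g\,W(\sqrt g\,r)$. By Plancherel's theorem, and since $h(\eta)\ge0$,
\[
\frac12\frac d{dt}\|r\|_2^2\le-(1-h(\eta))\|r\|_2^2.
\]
So $r$ decays exponentially when $\eta<\eta_*$, and so does $z$ by \eqref{eq:z}.

For general gains, fix $\xi\in\R^d$ and let $F(\zeta)=1-\hat\omega(\xi+\zeta e_1)$. This function maps the strip $|\Im\zeta|<\eta_*$ into the right half-plane, and $F_0:=F(0)\in(0,\Delta]$. The map $\zeta\mapsto e^{\pi\zeta/2\eta_*}$ sends the strip conformally onto the same half-plane. There, the hyperbolic cosine of the distance between a point $F$ and a real point $F_0$ is $(|F|^2+F_0^2)/(2F_0\Re F)$. The Schwarz--Pick lemma thus gives, for $F=F(i\eta)$,
\[
|F|^2+F_0^2\le\frac{2F_0\Re F}{\cos(\pi\eta/2\eta_*)}.
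\]
Subtracting $(\Re F)^2+F_0^2\ge2F_0\Re F$ and using \eqref{eq:circle}, we obtain $(\Im F)^2<4\Re F$. Since $F=1-w_\eta$, this reads
\[
|w_\eta|+\Re w_\eta<2,
\]
which is the circle criterion for \eqref{eq:z}.

Take $P=\max\{1,|w_\eta|\}$. The quotient $|P+w_\eta|^2/(4P)$ equals $(|w_\eta|+\Re w_\eta)/2$ where $|w_\eta|\ge1$, and $|1+w_\eta|^2/4$ elsewhere. It is continuous, less than $1$, and tends to $1/4$ at infinity. Its supremum $\theta$ is therefore less than $1$, and $\|A\|_2^2\le\theta\langle q,Pq\rangle$. Lemma~\ref{lem:lyap} applies.
\end{proof}

\subsection{The periodic state and its range}

The next statement is needed to define the range. Its first assertion is proved in \cite{BP} for $\|\omega\|_1<1$, and its analogue for finite networks follows from \cite{Cen}.

\begin{corollary}\label{cor:periodic}
For each $T$-periodic input $I$, equation \eqref{eq:NF} has a unique $T$-periodic solution $u_I^\star$, which attracts all solutions exponentially in the supremum norm. Let $J$ be another $T$-periodic input. If the gain associated with $u_I^\star$ and $u_J^\star$ belongs to an $\eta$-stable class, and $0\le\eta'<\eta$, then
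\begin{equation}\label{eq:io}
\sup_t\|u_J^\star(t)-u_I^\star(t)\|_{(\eta')}\le C\sup_t\|J(t)-I(t)\|_{(\eta')},
\end{equation}
with $C$ independent of $f$, $I$ and $J$. In particular, \eqref{eq:io} always holds for $\eta'=0$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:stable} and Lemma~\ref{lem:local} with $\eta'=0$, the distance between two solutions with the same input is at most $Ce^{-\gamma t}$ times its initial value. So a power of the Poincar\'e map is a contraction, which proves the first assertion. Letting the initial time tend to $-\infty$ in \eqref{eq:diff} gives
\[
u_J^\star(t)-u_I^\star(t)=\int_{-\infty}^tS_g(t,s)(J-I)(s)\,ds ,
\]
and \eqref{eq:io} follows from Lemma~\ref{lem:local}.
\end{proof}

By uniqueness, $u_I^\star$ is invariant under every space-time translation that preserves $I$. In particular, it is static when $I$ is static.

\begin{definition}
Let $I$ and $J$ have a common period and agree on $\{x_1>0\}$. Their \emph{range} is
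\[
\mathcal R(f;I,J)=\inf\Big\{L>0:\ \sup_{x_1>0,\ t\in\R}e^{x_1/L}\,|u_J^\star(x,t)-u_I^\star(x,t)|<\infty\Big\}.
\]
We denote by $R$ the supremum of $\mathcal R(f;I,J)$ over all admissible $f$, $I$ and $J$, of any period. We denote by $\Rlin$ the supremum restricted to $f(s)=s$, and by $\Rstat$ the supremum restricted to static $I$ and $J$.
\end{definition}

By \eqref{eq:io}, if the class of all gains is $\eta$-stable, then $R\le1/\eta$. If the class of static gains is $\eta$-stable, then both $\Rstat$ and $\Rlin$ are at most $1/\eta$.

\section{Upper bounds and comparison with the linear case}\label{sec:upper}

\subsection{What the principal pole controls}

\begin{theorem}\label{thm:compare}
Under the assumptions of Section~\ref{sec:model},
\[
\Rstat\le\Rlin=\frac1{\eta_*}\le R\le\frac{\pi}{2\arccos\frac{\Delta}{\Delta+2}}\,\Rlin .
\]
In particular, $R<\frac32\Rlin$ if $\|\omega\|_1<1$.
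\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:stable}, the chain of inequalities follows once we show that $\Rlin\ge1/\eta_*$. The supremum defining $h(\eta_*)=1$ is attained. So there are $\xi=(\xi_1,\xi')$ and $\lambda_*\in\R$ with $w_{\eta_*}(\xi)=1+i\lambda_*$. By linearity and uniqueness, the linear response to the complex input $H(-x_1)e^{i(\xi'\cdot x'+\lambda_*t)}$ has the form $V(x_1)e^{i(\xi'\cdot x'+\lambda_*t)}$, with $V$ bounded.

Suppose that the real and imaginary parts of this input, each compared with the zero input, both had range less than $1/\eta_*$. Then $e^{\eta_*x_1}V\in L^1(\R)$. Transforming the equation for $V$ at $\xi_1+i\eta_*$ would give
\[
0=\big(1+i\lambda_*-w_{\eta_*}(\xi)\big)\hat V(\xi_1+i\eta_*)=\frac1{\eta_*-i\xi_1},
\]
which is impossible.

Finally, $\|\omega\|_1<1$ implies $k-\mu=|\hat\omega(0)|<1$. Then $\Delta<2$, and the arccosine exceeds $\pi/3$.
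\end{proof}

\begin{proposition}\label{prop:lin}
Let $\gamma_0=1-\mu e^{-\sigma^2}$. As $k\to\infty$, uniformly in $\mu$ and $\sigma$,
\[
\Big(\frac2\pi-o(1)\Big)\sqrt{2\log k}\le\Rlin\le\Big(\frac2\pi+o(1)\Big)\sqrt{2\log(k/\gamma_0)} .
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$ and let $k$ be large. For $\xi=(1-\delta)\sqrt{2\log k}\,e_1$ and $\eta=(1+\delta)\pi/(2|\xi|)$, formula \eqref{eq:w} gives
\[
\Re w_\eta(\xi)\ge-1+k^{1-(1-\delta)^2}\sin(\delta\pi/2)>1 .
\]
Hence $\eta_*<\eta$, which proves the lower bound.

Now let $\Lambda=(1+\delta)\sqrt{2\log(k/\gamma_0)}$ and $0\le\eta\le\pi/(2\Lambda)$. We bound $\Re w_\eta\le|E|-D\cos(\eta\xi_1)$ in three regions.
\begin{itemize}
\item If $|\xi|\le\eta$, it is at most $2-k/2$.
\item If $\eta<|\xi|\le\Lambda$, then $|E|<1$ and the cosine is nonnegative.
\item If $|\xi|>\Lambda$, then $|E|\le1-\gamma_0$ and $D\le2k(\gamma_0/k)^{(1+\delta)^2}<\gamma_0$.
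\end{itemize}
Thus $\Re w_\eta<1$ everywhere, and $h(\eta)<1$. Hence $\eta_*>\pi/(2\Lambda)$.
\end{proof}

\subsection{Strong inhibition}

For large $k$, the factor in Theorem~\ref{thm:compare} has order $\sqrt k$. The loss comes from discarding $B^2$ in \eqref{eq:lyap}. For a Gaussian kernel $A$ is close to $\frac\eta2\partial_1B$, so that $A^2-B^2$ is positive mainly near the zeros of $B$. Lemma~\ref{lem:cubic} turns this observation into an additional power of $\eta$.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] For fixed $\mu\le1$ and $\sigma$, we have $\limsup_{k\to\infty}R/k^{1/3}\le c_+$.
\item[(ii)] For fixed $\mu<1$, there are $C_\mu$ and $k_\mu$ such that $R\le C_\mu k^{1/3}$ for all $k\ge k_\mu$ and all $\sigma\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c>0$, $\alpha>0$ and $\delta\in(0,1)$, to be chosen at the end. We check \eqref{eq:lyap} for $\eta=1/(ck^{1/3})$ and $P=\alpha+D$. In the first two steps, $o(1)$ refers to $k\to\infty$ and is uniform in $\mu$, $\sigma$ and $q$.

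\textbf{Step 1: principal parts of $A$ and $B$.}
Define the smooth real function $y$ by $\hat y=De^{-i\eta\xi_1/2}\hat q$. By \eqref{eq:w},
\[
\hat A=i\sin(\eta\xi_1/2)\,\hat y+\tfrac12(\alpha+E)\hat q,\qquad
\hat B=\cos(\eta\xi_1/2)\,\hat y+\tfrac12(\alpha-E)\hat q .
\]
Hence $A=\frac\eta2\partial_1y+p_1$ and $B=y+p_2$, where
\[
|\hat p_j|\le\big(\tfrac12(\alpha+|E|)+\eta^2\xi_1^2D\big)|\hat q|,\qquad j=1,2.
\]
Since $\eta^2\xi_1^2D/\sqrt P\le\eta^2\xi_1^2\sqrt D=O(k^{-1/6})$ uniformly in $\xi$, we obtain
\begin{equation}\label{eq:p}
\|p_j\|_2^2\le(\Theta+o(1))\langle q,Pq\rangle,\qquad\Theta:=\sup_\xi\frac{(\alpha+|E|)^2}{4(\alpha+D)} .
\end{equation}
Let $\rho=\eta/(2(1-\delta))$. Young's inequality gives
\begin{equation}\label{eq:young}
A^2\le(1-\delta)\rho^2(\partial_1y)^2+\frac1\delta p_1^2,\qquad
B^2\ge(1-\delta)y^2-\Big(\frac1\delta-1\Big)p_2^2 .
\end{equation}

\textbf{Step 2: the cubic estimate.}
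We apply Lemma~\ref{lem:cubic} on almost every line parallel to $e_1$:
\begin{equation}\label{eq:amgm}
\int\big(\rho^2(\partial_1y)^2-y^2\big)_+\le\frac43\rho^3\int|\partial_1y\,\partial_1^2y|
\le\frac43\rho^3\int\frac{3(\partial_1y)^2+(\partial_1^2y)^2}{2\sqrt3}.
\end{equation}
On $s\ge0$, the function $(3s+s^2)e^{-s/2}/(2\sqrt3)$ is maximal at $s=3$, where it equals $(3/e)^{3/2}=6c_+^3$. Therefore
\[
\frac{3\xi_1^2+\xi_1^4}{2\sqrt3}\,D^2\le6c_+^3\,ke^{\eta^2/2}P ,
\]
and the last integral in \eqref{eq:amgm} is at most $6c_+^3ke^{\eta^2/2}\langle q,Pq\rangle$. Together with \eqref{eq:p} and \eqref{eq:young}, this proves the inequality in \eqref{eq:lyap} with
\begin{equation}\label{eq:theta}
\theta=\frac{(c_+/c)^3}{(1-\delta)^2}+\Big(\frac2\delta-1\Big)\Theta+o(1).
\end{equation}
Whenever $\theta<1$, Lemma~\ref{lem:lyap} yields $R\le ck^{1/3}$.

\textbf{Step 3: choice of the constants.}
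In case (i), $\sup_\xi|E|/\sqrt{\alpha+D}\to0$. Indeed, $D\ge\sqrt k$ for $|\xi|^2\le\log k$, and $|E|\le2k^{-\sigma^2/2}$ elsewhere. Thus $\Theta\le\alpha/4+o(1)$. Given $c>c_+$, choose $\delta$ so small that the first term of \eqref{eq:theta} is less than $1$. Then choose $\alpha$ so small that $\theta<1$ for large $k$.

In case (ii), take $\alpha=1$. Then $\Theta\le(1+\mu)^2/4+o(1)$, uniformly in $\sigma$. Choose $\delta$ so close to $1$ that $(2/\delta-1)(1+\mu)^2/4<1$, and then choose $c$ large.
\end{proof}

\section{Application to localized flicker on a drifting background}\label{sec:examples}

In this section the firing rate is the piecewise linear sigmoid
\[
f_M(s)=\max\{-M,\min\{1,s\}\},\qquad M>0,
\]
which is the slope-one member of the family used in \cite{TPC2,BP}. Inputs depend on space only through $x_1$. Integrating $\omega$ in the other variables, we may assume $d=1$ in the proofs, and we write $x$ for $x_1$.

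\subsection{A criterion for slow decay}

Let $\phi=\kappa x+\lambda t$, with $\lambda\ne0$. If the input $I$ is a function of $\phi\in\T$, then so is its periodic state, which we write as $U(\phi)$. We set $g=\one_{\{-M<U<1\}}$. For $\zeta\in\C$, define the Hilbert--Schmidt operator $\K(\zeta)$ on $L^2(\T)$ by
\[
\K(\zeta)e^{in\phi}=\frac{\hat\omega(\zeta+n\kappa)}{1+in\lambda}\,e^{in\phi},\qquad n\in\Z .
\]
It preserves real functions when $\zeta$ is purely imaginary. The equation linearized at $U$ has a nonzero solution $e^{-\eta x}V(\phi)$ exactly when $1-\K(i\eta)g$ is not injective. We show that such a mode bounds from below the range in the nonlinear equation.

\begin{proposition}\label{prop:transfer}
Assume that $U^{-1}(\{-M,1\})$ has measure zero. Let $\eta>0$, $n\in\Z$ and a real $\psi\in L^2(\T)$ satisfy
\[
\psi=g\,\K(i\eta)^*\psi,\qquad\int_\T\psi(\phi)e^{in\phi}\,d\phi\ne0 .
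\]
Then there is $\vartheta\in\{0,\pi/2\}$ such that, for every $L\in(0,1/\eta)$ and all sufficiently small $\varepsilon\ne0$,
\[
\mathcal R\big(f_M;\,I,\ I+\varepsilon H(-x)\cos(n\lambda t+\vartheta)\big)\ge L .
\]
\end{proposition}

\begin{proof}
Let $v$ be the difference of the two periodic states, regarded as a function of $(x,\phi)\in\R\times\T$. Constants below are independent of $\varepsilon$. By \eqref{eq:io}, $|v|\le C_0|\varepsilon|$. The remainder
\[
N=f_M(U+v)-f_M(U)-gv
\]
satisfies $|N|\le|v|$. It vanishes unless $\phi$ belongs to
\[
Z_\varepsilon=\{\phi\in\T:\operatorname{dist}(U(\phi),\{-M,1\})\le C_0|\varepsilon|\},
\]
and $|Z_\varepsilon|\to0$ as $\varepsilon\to0$. By variation of constants,
\[
v(x,\phi)=\int_0^\infty\!\!\int_\R e^{-\tau}\omega(y)\,(gv+N)(x-y,\phi-\kappa y-\lambda\tau)\,dy\,d\tau+\varepsilon b(x,\phi),
\]
where
\[
b(x,\phi)=H(-x)\,\Re\frac{e^{i(n\phi-n\kappa x+\vartheta)}}{1+in\lambda}.
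\]
Wherever the Fourier transform in $x$ is defined, it therefore satisfies
\begin{equation}\label{eq:transformed}
(1-\K(\zeta)g)\,\hat v(\zeta)=\K(\zeta)\hat N(\zeta)+\varepsilon\hat b(\zeta)\qquad\text{in }L^2(\T).
\end{equation}
Since
\[
\hat b(i\eta)=\Re\frac{e^{i(n\phi+\vartheta)}}{(1+in\lambda)(\eta-in\kappa)},
\]
we can choose $\vartheta\in\{0,\pi/2\}$ with $\langle\psi,\hat b(i\eta)\rangle\ne0$.

We use the analytic Fredholm theorem \cite[Thm.~VI.14]{RS}: if $F(\zeta)$ is an entire family of compact operators and $1-F(\zeta)$ is invertible at one point, then it is invertible outside a set with no accumulation point. Here $\|\K(\zeta)\|\to0$ as $|\Re\zeta|\to\infty$, uniformly on horizontal strips. So $1-\K(\zeta)g$ fails to be invertible at only finitely many points of each strip. Fix $\eta'\in(\eta,1/L)$ such that the line $\Im\zeta=\eta'$ contains none of them. The inverse is uniformly bounded on this line. Moreover, on this line $\K(\zeta)$ is the convolution with a function that stays bounded in $L^2(\T)$, so that $\|\K(\zeta)\one_{Z_\varepsilon}\|\le C|Z_\varepsilon|^{1/2}$.

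Suppose that the range is less than $L$ along a sequence of nonzero $\varepsilon\to0$. For these $\varepsilon$ we have $e^{\eta'x}v\in L^2(\R\times\T)$. Plancherel's theorem and \eqref{eq:transformed} give
\[
\|e^{\eta'x}v\|_2\le C|Z_\varepsilon|^{1/2}\|e^{\eta'x}v\|_2+C|\varepsilon| ,
\]
and hence $\|e^{\eta'x}v\|_2\le C|\varepsilon|$ for small $\varepsilon$. Using this for $x>0$, and $|v|\le C_0|\varepsilon|$ for $x\le0$, we find
\[
\|\hat N(i\eta)\|_{L^2(\T)}\le\int_\R e^{\eta x}\|v(x,\cdot)\|_{L^2(\T)}\,dx\le C|\varepsilon| .
\]
Now pair \eqref{eq:transformed} at $\zeta=i\eta$ with $\psi$. The left-hand side vanishes, so
\[
|\varepsilon|\,|\langle\psi,\hat b(i\eta)\rangle|=|\langle\K(i\eta)^*\psi,\hat N(i\eta)\rangle|\le C|\varepsilon|\,\|\one_{Z_\varepsilon}\K(i\eta)^*\psi\|_2=o(|\varepsilon|).
\]
This contradicts the choice of $\vartheta$.
\end{proof}

In both examples $g$ is $\pi$-periodic, and we look for modes that are \emph{antiperiodic}, meaning that $V(\phi+\pi)=-V(\phi)$. On such functions, the multiplier with coefficients $m_n$ acts as
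\begin{equation}\label{eq:Gamma}
V\mapsto\int\Gamma(\phi-\phi')V(\phi')\,d\phi',\qquad\Gamma(\phi)=\frac1\pi\sum_{n\text{ odd}}m_ne^{in\phi},
\end{equation}
where the integral is over any interval of length $\pi$. Sums over odd $n$ include both signs.

\subsection{An example in the contractive regime}

The following kernel is, up to scale, the one of \cite[Fig.~1]{BP}. The example satisfies all the assumptions of that paper.

\begin{theorem}\label{thm:contractive}
Let $d=1$, $\mu=k=1$, $\sigma^2=1/2$ and $M>0$. Then $\|\omega\|_1<1$, and there are periodic inputs $I$ and $J$, equal on $\{x>0\}$, such that $\mathcal R(f_M;I,J)>\Rlin$.
\end{theorem}

\begin{proof}
Since $G_1\ge G_\sigma/\sqrt2$, we have $\|\omega\|_1=2\int\omega_+\le2-\sqrt2<1$.

\textbf{Step 1: the slowest linear mode is not static.}
Let $\kappa$ be a maximum point of $\Re w_{\eta_*}$ with the largest modulus, and write $w_{\eta_*}(\kappa)=1+i\lambda_*$. Suppose that $\lambda_*=0$. Then $\kappa+i\eta_*$ is a solution of $\hat\omega=1$ with least positive imaginary part, and $\Re\hat\omega'=0$ there.

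On the other hand, $\hat\omega=X-X^2$ with $X=e^{-\zeta^2/4}$, so $\hat\omega=1$ means $X=e^{\pm i\pi/3}$. The lowest solutions in the upper half-plane are $\zeta_0=2\sqrt{\pi/3}\,e^{i\pi/4}$ and $-\bar\zeta_0$. The derivative
\[
\hat\omega'(\zeta_0)=-\tfrac12\zeta_0X(1-2X)=-\tfrac12\zeta_0\,e^{-i\pi/3}\,i\sqrt3
\]
has argument $17\pi/12$, and $\hat\omega'(-\bar\zeta_0)=-\overline{\hat\omega'(\zeta_0)}$. Neither is purely imaginary, so $\lambda_*\ne0$. It follows that $\kappa\ne0$, because $\hat\omega$ is real on the imaginary axis.

\textbf{Step 2: switching off the gain on thin bands.}
Let $\nu=-2/\lambda_*$. For $0<\eta<\eta_*$, put
\[
\delta=1-\Re w_\eta(\kappa)>0,\qquad\lambda=\Im w_\eta(\kappa)+\delta\nu .
\]
As $\eta\uparrow\eta_*$, we have $\delta\to0$ and $\lambda\to\lambda_*$. Write $\K=\K(i\eta)$. Since $h(\eta)<1$, the operator $1-\K$ is invertible, and $\mathcal M=-(1-\K)^{-1}\K$ is the multiplier
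\[
m_n=\frac{w_\eta(n\kappa)}{w_\eta(n\kappa)-1-in\lambda}.
\]
For $n=1$ the denominator is $-\delta(1+i\nu)$. For $|n|\ge3$ the denominators stay away from zero as $\eta\uparrow\eta_*$, by the choice of $\kappa$. So the kernel \eqref{eq:Gamma} of $\mathcal M$ satisfies, uniformly in $\phi$,
\[
\delta\,\Gamma(\phi)\longrightarrow-\frac2\pi\Re\frac{(1+i\lambda_*)e^{i\phi}}{1+i\nu}.
\]
At $\phi=0$ the limit equals $c:=2/(\pi(1+\nu^2))>0$.

For $\tau\in[\frac12,2]$, let $\ell=\tau\delta/c$, and let $\chi$ be the indicator function of $\{\operatorname{dist}(\phi,\pi\Z)\le\ell/2\}$. In the variable $s=\phi/\ell$, the operator $\chi\mathcal M\chi$ on antiperiodic functions has the kernel $\ell\,\Gamma(\ell(s-s'))$ on $[-\frac12,\frac12]^2$. This kernel tends uniformly to the constant $\tau$. The limit operator $T(\tau)$ has rank one, and $\det(1-T(\tau))=1-\tau$.

By Lemma~\ref{lem:det}, for some $\eta<\eta_*$ close to $\eta_*$ and some $\tau$, there is $V_0\ne0$ with $V_0=\chi\mathcal M\chi V_0$. Then $V=\mathcal MV_0$ is nonzero and satisfies $V=\mathcal M\chi V$, that is, $V=\K((1-\chi)V)$.

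\textbf{Step 3: the input.}
As in \cite{Mag}, we prescribe the state and solve for the input. Let
\[
U=1+\tfrac12(\cos2\phi-\cos\ell),\qquad I=\partial_tU+U-\omega*f_M(U).
\]
Then $u_I^\star=U>0$, the set $\{U=1\}\subset\T$ is finite, and $g=1-\chi$. By the Fredholm alternative there is a real $\psi\ne0$ with $\psi=g\K^*\psi$. One of its Fourier coefficients is nonzero. We conclude by Proposition~\ref{prop:transfer}, with $1/\eta_*<L<1/\eta$.
\end{proof}

\subsection{A drifting grating under strong inhibition}

We first describe the mechanism informally. Strong inhibition confines the activity caused by a grating to thin bands, of width $\ell$, around its crests. A perturbation whose zeros lie in these bands hardly triggers the inhibition. When the bands move, the feedback drags the zeros along at little cost, as in the dragging of a quantum state by repeated projections \cite{AV}. Per unit distance, the leak causes a loss of order $1/\lambda$, and the width of the bands causes a loss of order $\ell$. The zeros stay in the bands only if $\lambda\lesssim k\ell^2$. The best compromise is $\ell\approx1/\lambda\approx k^{-1/3}$.

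\begin{theorem}\label{thm:grating}
There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$, all $d$, $\mu$, $\sigma$ as in Section~\ref{sec:model}, and all $M>0$. Set
\[
\beta=e^{3/2},\qquad\ell=(3\pi\beta/k)^{1/3},\qquad\lambda=3/\ell,\qquad\phi=\sqrt3\,x_1+\lambda t ,
\]
and consider the sinusoidal grating
\[
I=\beta-1-M\Delta+\cos2\phi-2\lambda\sin2\phi .
\]
Then there are $\vartheta\in\{0,\pi/2\}$ and $\varepsilon_0>0$, depending on the parameters, such that
\[
\mathcal R\big(f_M;\,I,\ I+\varepsilon H(-x_1)\cos(\lambda t+\vartheta)\big)\ge\frac{\sqrt3}{\ell}=c_-k^{1/3}\qquad\text{for }0<|\varepsilon|<\varepsilon_0 .
\]
\end{theorem}

\begin{proof}
All limits are taken as $k\to\infty$, and all estimates are uniform in $\mu$, $\sigma$ and $M$.

\textbf{Step 1: size of the recurrent input.}
Let $Y$ be the periodic state for the firing rate $s\mapsto s_+$ and the input $I+M\Delta$. By Corollary~\ref{cor:periodic}, it is a continuous $\pi$-periodic function of $\phi$. Let $m$ be the mean of $Y_+$. For $j\in\{\sigma,1\}$, let $r_j$ be the periodic solution of
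\[
\lambda r_j'+r_j=\int_\R G_j(y)\,Y_+(\phi-\sqrt3\,y)\,dy-m .
\]
Since $(1+\lambda\partial_\phi)\cos2\phi=\cos2\phi-2\lambda\sin2\phi$, equation \eqref{eq:NF} gives
\begin{equation}\label{eq:Y}
Y=\beta-1-(k-\mu)m+\cos2\phi+\mu r_\sigma-kr_1 .
\end{equation}

If $r$ is a periodic solution of $\lambda r'+r=F$, then $\|r\|_1\le\|F\|_1$ over a period. If moreover $F$ has mean zero, then so does $r$, and $\|r\|_\infty\le\|r'\|_1\le2\|F\|_1/\lambda$. We apply this to $r_\sigma$, and to $r_1$ and its derivatives, letting the derivatives fall on $G_1$. We obtain
\[
\|r_\sigma\|_\infty+\|r_1\|_{C^2}\le Cm\ell .
\]
We have $m>0$, since otherwise \eqref{eq:Y} would give $Y=\beta-1+\cos2\phi>0$. Therefore
\[
0<\max Y\le\beta-(k-1)m+Ckm\ell ,
\]
which implies $km=O(1)$. It follows that $\|kr_1\|_{C^2}=O(\ell)$ and $\|r_\sigma\|_\infty=O(\ell^4)$.

\textbf{Step 2: the active bands.}
Up to a constant, $Y-\mu r_\sigma$ is an $O(\ell)$ perturbation of $\cos2\phi$ in $C^2$. It therefore attains its maximum $y_0$ at a point $\phi_0=O(\ell)$. Taylor's formula with integral remainder gives
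\begin{equation}\label{eq:shape}
Y(\phi_0+s)=y_0-(2+O(\ell))\sin^2s+O(\ell^4),\qquad|s|\le\pi/2 .
\end{equation}
Since $\max Y>0$ and $m\to0$, we must have $y_0\to0$. By \eqref{eq:Y}, $y_0=\beta-(k-\mu)m+O(\ell)$. Hence $km\to\beta$, that is, $m\sim\ell^3/(3\pi)$.

If $y_0\le C\ell^4$ along a sequence, then \eqref{eq:shape} would give $m=O(\ell^6)$. So $y_0/\ell^4\to+\infty$, and \eqref{eq:shape} yields
\[
m\sim\frac1\pi\int_\R(y_0-2s^2)_+\,ds=\frac{(2y_0)^{3/2}}{3\pi}.
\]
Thus $y_0\sim\ell^2/2$. Consequently $Y<0$ for $\ell\le|\phi-\phi_0|\le\pi/2$, and
\begin{equation}\label{eq:band}
\ell^{-2}\,Y(\phi_0+\ell s)\longrightarrow\tfrac12-2s^2\qquad\text{uniformly on }[-1,1].
\end{equation}

For large $k$ we have $Y<1$, so $U=Y-M$ satisfies $U<1$ and $f_M(U)=Y_+-M$. Since $\Delta=1-\int\omega$, the function $U$ solves \eqref{eq:NF} with firing rate $f_M$ and input $I$. Hence $u_I^\star=U$ and $g=\one_{\{Y>0\}}$. The Fourier coefficients of $r_\sigma$ and $r_1$ have Gaussian decay, so $Y$ is real analytic. Being nonconstant, it has finitely many zeros on $\T$. Thus $U^{-1}(\{-M,1\})$ is finite.

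\textbf{Step 3: the limit operator.}
Let $\eta=\tau\ell/\sqrt3$, with $\tau\in[\frac12,2]$, and let $\Gamma$ be the kernel \eqref{eq:Gamma} of $\K(i\eta)$. In the variable $s=(\phi-\phi_0)/\ell$, the operator $g\K(i\eta)g$ on antiperiodic functions becomes the operator $T_k(\tau)$ on $L^2(-1,1)$ with kernel
\[
g_k(s)\,\ell\,\Gamma(\ell(s-s'))\,g_k(s'),\qquad g_k(s)=g(\phi_0+\ell s).
\]
By \eqref{eq:band}, $g_k\to\one_{[-1/2,1/2]}$ in $L^2$.

The excitatory part of $\Gamma$ has Fourier coefficients $O(1/(|n|\lambda))$, with $n$ odd. Its contribution to $T_k(\tau)$ is therefore $O(\ell)$ in Hilbert--Schmidt norm. By \eqref{eq:w}, the inhibitory part is
\[
\Gamma_{\rm inh}(\phi)=-\frac{ke^{\eta^2/2}}\pi\sum_{n\text{ odd}}e^{-3n^2/2}\,\frac{\cos n\varphi+n\lambda\sin n\varphi}{1+n^2\lambda^2},\qquad\varphi=\phi-\tau\ell .
\]
For $\varphi=O(\ell)$, the last fraction equals $\varphi/\lambda+1/(n^2\lambda^2)+O(n^2\ell^4)$. Set
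\[
a=\sum_{n\text{ odd}}e^{3(1-n^2)/2},\qquad a'=\sum_{n\text{ odd}}n^{-2}e^{3(1-n^2)/2},
\]
so that $2<a'<a<3$. Using $k=3\pi\beta/\ell^3$ and $\lambda=3/\ell$, we get
\[
\ell\,\Gamma_{\rm inh}(\ell(s-s'))=a\tau-\frac{a'}3-a(s-s')+O(\ell^2).
\]
Hence $T_k(\tau)$ converges in Hilbert--Schmidt norm, uniformly in $\tau$, to the operator $T(\tau)$ whose kernel is $a\tau-a'/3-a(s-s')$ on $[-\frac12,\frac12]^2$ and zero elsewhere.

\textbf{Step 4: the slow mode.}
The image of $T(\tau)$ is spanned by the functions $1$ and $s$ on $[-\frac12,\frac12]$, and
\[
T(\tau)1=a\tau-\frac{a'}3-as,\qquad T(\tau)s=\frac a{12}.
\]
Therefore
\[
\det(1-T(\tau))=1-a\tau+\frac{a'}3+\frac{a^2}{12}=a(\tau_0-\tau),\qquad\tau_0=\frac1a+\frac a{12}+\frac{a'}{3a}.
\]
For $2<a<6$ we have $\frac12<\frac1a+\frac a{12}<\frac23$. Since $0<a'<a$, it follows that $\frac12<\tau_0<1$.

By Lemma~\ref{lem:det}, for large $k$ there are $\tau_k\to\tau_0$ and real unit vectors $\psi_k$ with $T_k(\tau_k)^*\psi_k=\psi_k$. Then $\psi_k-T(\tau_0)^*\psi_k\to0$. So every subsequence of $\psi_k$ has a further subsequence converging to a unit vector fixed by $T(\tau_0)^*$. Such a vector has nonzero integral. Indeed, it is supported in $[-\frac12,\frac12]$, and $T(\tau_0)^*$ maps functions of mean zero on this interval to constants. Hence $\int\psi_k(s)e^{i\ell s}\,ds\ne0$ for large $k$.

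We return to the variable $\phi$, extend $\psi_k$ by zero to an interval of length $\pi$, and then extend it antiperiodically. For $\eta=\tau_k\ell/\sqrt3$, this gives a real function $\psi$ with
\[
\psi=g\psi=g\K(i\eta)^*\psi,\qquad\int_\T\psi e^{i\phi}\,d\phi\ne0.
\]
For large $k$ we have $\tau_k<1$, that is, $\sqrt3/\ell<1/\eta$. Proposition~\ref{prop:transfer}, with $n=1$ and $L=\sqrt3/\ell$, completes the proof.
\end{proof}

Combining Theorems~\ref{thm:compare}, \ref{thm:upper} and~\ref{thm:grating} with Proposition~\ref{prop:lin} gives the announced law.

\begin{corollary}\label{cor:main}
Let $k\to\infty$.
\begin{enumerate}
\item[(i)] If $\mu\le1$ and $\sigma$ are fixed, then \eqref{eq:main} holds.
\item[(ii)] If $\mu<1$ is fixed, then $\Rlin\sim\frac2\pi\sqrt{2\log k}$ and $c_-k^{1/3}\le R\le C_\mu k^{1/3}$, uniformly in $\sigma\in(0,1)$.
\item[(iii)] If $\mu=1$ and $\sigma\ge k^{-p}$ for a fixed $p>0$, then $\Rlin=O(\sqrt{\log k})$ and $c_-k^{1/3}\le R=O(\sqrt{k\log k})$.
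\end{enumerate}
In all three cases $\Rstat\le\Rlin$.
\end{corollary}

\begin{remark}
In case (i) the kernel is negative everywhere for large $k$. A Mexican-hat profile requires $\sigma^d<\mu/k$, which is allowed in cases (ii) and (iii). Case (iii) includes kernels with $\mu=1$ and $\sigma\sqrt k\le1$, the shape condition of \cite{BP}. For these we prove the separation from the linear range, but not a matching upper bound.
\end{remark}

\subsection{Interpretation in the visual field}

For $d=2$, the cortical coordinate $x_1$ is the logarithm of the eccentricity \cite{EC,BP}. The stimulus of Theorem~\ref{thm:grating} is then a pattern of contracting concentric rings, with a weak flicker added on a central disc. The flicker has half the temporal frequency of the rings. Its effect extends outward, against the motion of the rings.

Both the nonlinearity and the time dependence are needed, since removing either one limits the range to $\Rlin$. The range measures an asymptotic rate of decay. We make no claim about the contrast at a given distance, or about its visibility.

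\section{Conclusions and future works}

For differences of Gaussians with $\|\omega\|_1<1$ and monotone firing rates, the linear poles determine the nonlinear range within a factor $3/2$, though not exactly. This comparison does not extend to strong inhibition, although convergence to a periodic state does. With the other parameters fixed, the linear range grows like $\sqrt{\log k}$, while the nonlinear range has exact order $k^{1/3}$. Asymptotically, no periodic background and no admissible firing rate improves on a sinusoidal drifting grating by more than the factor $c_+/c_-=(\pi/2)^{1/3}<1.17$.

Three questions remain open. The first is the exact constant in \eqref{eq:main}. For a sinusoid of wavenumber $\sqrt3$, the second inequality in \eqref{eq:amgm}, taken over a period, loses exactly a factor $\pi/2$. This suggests that the constant is close to $c_-$. The second is the optimal value of the factor $3/2$. The third is the order of $R$ in case (iii) of Corollary~\ref{cor:main}.

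\appendix
\section{Technical results}\label{app}

\begin{lemma}\label{lem:cubic}
For every real $y\in H^2(\R)$ and every $\rho>0$,
\[
\int_\R\big(\rho^2(y')^2-y^2\big)_+\,dx\le\frac43\rho^3\int_\R|y'y''|\,dx .
\]
\end{lemma}

\begin{proof}
Let $\Psi(s)=\int_0^s(1-r^2)_+\,dr$. Define $\Phi(y,p)=p^2\Psi(y/p)$ for $p\ne0$, and $\Phi(y,0)=0$. For $p\neq0$ and $s=y/p$,
\[
\partial_y\Phi=p(1-s^2)_+,\qquad\partial_p\Phi=p\,\big(2\Psi(s)-s\Psi'(s)\big).
\]
The last bracket equals $s+s^3/3$ for $|s|\le1$, and $\pm4/3$ otherwise. So $|\partial_y\Phi|\le|p|$, $|\partial_p\Phi|\le\frac43|p|$ and $|\Phi|\le p^2$. In particular, $\Phi\in C^1(\R^2)$. Along $p=\rho y'(x)$ we have, almost everywhere,
\[
\rho\,\frac d{dx}\Phi(y,\rho y')=\big(\rho^2(y')^2-y^2\big)_++\rho^2y''\,\partial_p\Phi(y,\rho y').
\]
The left-hand side has integral zero, because $y'\to0$ at infinity. The last term is bounded in absolute value by $\frac43\rho^3|y'y''|$.
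\end{proof}

\begin{lemma}\label{lem:det}
Let $T_j(\tau)$, for $\tau\in[\frac12,2]$, be real Hilbert--Schmidt operators that depend continuously on $\tau$ in Hilbert--Schmidt norm. Assume that they converge in this norm, uniformly in $\tau$, to finite-rank operators $T(\tau)$ with
\[
\det(1-T(\tau))=a(\tau_0-\tau),\qquad a>0,\quad\tfrac12<\tau_0<2.
\]
Then, for large $j$, there are $\tau_j\to\tau_0$ such that $T_j(\tau_j)$ and its adjoint both have a nonzero real fixed vector.
\end{lemma}

\begin{proof}
We use the regularized determinant $\det_2(1-T)$ \cite[Ch.~9]{Simon}. It is continuous in Hilbert--Schmidt norm, real for real $T$, and zero exactly when $1-T$ is not invertible. For $T$ of finite rank it equals $\det(1-T)e^{\operatorname{tr}T}$.

The continuous real functions $\tau\mapsto\det_2(1-T_j(\tau))$ thus converge uniformly to a function that changes sign at $\tau_0$ and vanishes nowhere else. For large $j$ they have zeros $\tau_j\to\tau_0$. The Fredholm alternative provides the fixed vectors.
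\end{proof}

\end{document}
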